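# Route-Private Data Completion in Sparse Mobile CrowdSensing: How Many Clients Reveal the Map and Hide the Routes?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Federated data completion is meant to reveal a sensing map while hiding where each client has been. We ask how many clients this takes when only the routes are secret. The map has $T$ time slots, $N$ cells and rank $r$. Each client reads $s<N$ cells per slot and moves at most $K$ times. We assume a bounded, well-conditioned map and a public mobility law that covers every entry, and we fix $N,r,s$ and a small target error. Under concentrated privacy with parameter $\varepsilon\le1$, the optimal number of clients has order $T/\varepsilon^2$ for $s<r$, order $K\log(eT/K)/\varepsilon^2$ for $r\le s<(N+r)/2$, and order $1/\varepsilon^2$ for larger $s$. Local differential privacy costs order $T/\varepsilon^2$ throughout. One upload per client attains these rates, and interaction cannot improve them. In the middle regime we prove two further tight results. A small deviation $\eta$ from low rank adds order $\eta^2T/\varepsilon^2$ clients. For exactly low-rank maps, pure privacy with one upload replaces $K$ by $\min(K^2,T)$.**

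***Index Terms*—Location privacy, matrix completion, federated learning, sparse crowdsensing, lower bounds.**

## I. Introduction

Sparse Mobile CrowdSensing (SMCS) builds a spatio-temporal map from the few readings that participants collect along their routes. The missing entries can be inferred because such maps are close to low rank. The finished map is usually meant for publication, whereas the routes are sensitive.

Wang et al. [1] build their federated system FLAMF on this distinction. Its clients upload matrix factors. The authors argue that an eavesdropper may rebuild the map from these factors without learning anyone's locations. The guarantee they prove, however, is Local Differential Privacy (LDP), which also conceals the readings. Taking their informal requirement as the definition of privacy raises three questions.

1) When is hiding a route cheaper than hiding all the data? Readings themselves indicate locations, so the weaker requirement might save nothing.

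2) What determines the cost? A client that seldom moves has a long record but little to conceal.

3) Does the type of noise matter? FLAMF uses Laplace noise, which gives pure privacy. For one-upload LDP protocols, relaxing pure privacy is known to bring essentially no gain [2].

In this paper, we answer these questions for well-conditioned rank-$r$ maps on a fixed set of $N$ cells, at a fixed small error and under a public mobility law. Let $\Phi(k)=k\log(eT/k)$. Table I gives the order of the optimal number of clients, multiplied by $\varepsilon^2$.

**TABLE I. Optimal Cost for Exactly Low-Rank Maps ($\varepsilon\le 1$)**

| Cells per slot | Concentrated route privacy, any number of rounds | Pure route privacy, one upload | LDP |
|---|---|---|---|
| $s<r$ | $T$ | $T$ | $T$ |
| $r\le s<(N+r)/2$ | $\Phi(K)$ | $\Phi(\min(K^2,T))$ | $T$ |
| $(N+r)/2\le s<N$ | $1$ | $1$ | $T$ |

The regimes come from the freedom to change basis in a factorization. A motionless client with $s\ge r$ cells knows the temporal factor up to a change of basis. A move can break the connection between the bases used before and after it. When any two sets of $s$ cells share at least $r$ cells, only a bounded amount of this ambiguity survives.

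Our contributions are the following.

- We give one-upload protocols that attain every entry of Table I. In the two lower rows they improve on every LDP protocol when $K$ is small relative to $T$, and in the last row for every $K$.
- We prove matching lower bounds, including the logarithm. They give a nearly quadratic separation between pure and concentrated privacy for one-upload protocols.
- In the middle regime, we show that maps within a small entrywise distance $\eta$ of the model have concentrated cost of order $\Phi(K)+\eta^2T$.

Section II reviews earlier work and Section III defines the problem. Section IV describes the protocols, and Section V contains the proofs. Section VI discusses consequences and limits, and Section VII concludes.

## II. Related Work

### A. Data Completion

Algebraic methods describe which masks determine a generic low-rank matrix [3]. In particular, $r+1$ well-placed readings per slot suffice once $T$ is large [4]. Sufficient conditions based on minimum degree and connectivity appear in rigidity theory [5], [6]. Our threshold $(N+r)/2$ is also the classical amount of agreement needed for unique decoding of a maximum distance separable code of length $N$ and dimension $r$. These results concern what a mask determines. We study what can be disclosed without identifying the mask.

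### B. Privacy Protection in Data Completion

Federated updates can leak matrix entries [7] and locations [8]. Location obfuscation for SMCS was developed in [9]. Our privacy notion is an instance of Blowfish [10] and context-aware local privacy [11], with neighbors defined by consistency with a common map. Haney et al. [12] treat linear queries under such policies by changing coordinates. The linear cost of dimension under LDP is well known [13], and the last column of Table I is included only as a baseline. We know of no earlier tight bounds in terms of the horizon, the cells per slot and the number of moves.

The closest techniques come from private continual counting. Our multiscale links adapt the tree mechanism [14], [15], which was recently proved optimal for that problem [16], [17]. Lemma 4 shares its plan with Harrison and Leeman [17]: randomize the input, insert a step at a random position, and test along the tree path to that position. We test many steps at once with a square function, whose exponential integrability is classical [18]. The optimal squared error in counting carries two or three logarithms. Here the entries are bounded, and a nonlinear encoding leaves exactly one.

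Pure and approximate privacy have also been separated in a different local model, for graph data [19].

## III. Problem Definition

### A. Problem Description

All clients observe the same unknown map along their own routes. The server must estimate the entire map. An observer of the uploads should be unable to distinguish two routes of a client, even if the observer knows the map. No party is trusted with raw data.

### B. Problem Formulation

Fix $1\le r<N$ and $1\le s<N$. Let $T\ge r$ and $1\le K\le T$. For $X\in\mathbb R^{T\times N}$, the *window* $X_t$ consists of rows $t,\dots,t+r-1$. We write $X[I]$ for the rows indexed by $I$.

*Definition 1 (Maps).* A matrix $X\in[-1,1]^{T\times N}$ is *regular*, with parameter $\gamma>0$, if it has rank $r$ and every $r\times r$ submatrix of every window has least singular value at least $\gamma$. The class $\mathcal Y_\eta$ consists of the matrices within entrywise distance $\eta$ of a regular matrix.

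A regular matrix has no zero row, and no nonzero vector in its row space vanishes on $r$ cells.

A *footprint* is a set of $s$ cells. A *route* is a sequence $\omega=(S_1,\dots,S_T)$ of footprints with at most $K$ *moves*, meaning indices $t$ with $S_t\ne S_{t+1}$. On the map $Y$, a client holds $\omega$ and the readings $Y|_\omega=(Y_{tj})_{j\in S_t}$. Routes are drawn independently from a public law $\pi$ with $\Pr(j\in S_t)\ge p>0$ for all $t,j$.

Two laws are *$\varepsilon$-close* if their Rényi divergences of every order $\lambda>1$, in both directions, are at most $\lambda\varepsilon^2/2$. This is concentrated privacy [20]. They are *purely $\varepsilon$-close* if each is at most $e^\varepsilon$ times the other.

*Definition 2 (Route privacy).* A randomizer $Q$ is *$\varepsilon$-route-private* if $Q(\omega,Y|_\omega)$ and $Q(\omega',Y|_{\omega'})$ are $\varepsilon$-close for every $Y\in\mathcal Y_\eta$ and all routes $\omega,\omega'$. Pure route privacy uses pure closeness. LDP requires closeness even when the two maps differ.

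In an *interactive* protocol, the server uses public randomness and past messages to choose a client and an $\varepsilon_i$-private randomizer, finitely many times. Each client's parameters must satisfy $\sum_i\varepsilon_i^2\le\varepsilon^2$. In a *one-upload* protocol, each client applies one randomizer, which is chosen before any message is sent.

*Problem [route-private data completion]:* Find the least number $M$ of clients for which some protocol outputs $\hat Y$ with
$$\sup_{Y\in\mathcal Y_\eta}\frac{\mathbb E\|\hat Y-Y\|_F^2}{TN}\le\alpha^2. \tag{1}$$
We write $M^*$ for interactive route privacy, $M^*_{\rm pure}$ for one-upload pure route privacy, and $M^*_{\rm LDP}$ for interactive LDP.

We use the following standard facts [20].

- Purely $\varepsilon$-close laws are $\varepsilon$-close. The Kullback–Leibler divergence (KL) of $\varepsilon$-close laws is at most $\varepsilon^2/2$.
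- The ends of a chain of $u$ successive $\varepsilon$-close pairs are $u\varepsilon$-close. The same holds for pure closeness.
- Adding $\mathcal N(0,\sigma^2I)$ to two vectors at Euclidean distance at most $\varepsilon\sigma$ gives $\varepsilon$-close laws. Laplace noise of scale $\sigma$ gives pure closeness when the $\ell_1$ distance is at most $\varepsilon\sigma$.

## IV. Methodology

We first describe a voting primitive and then build three protocols from it. Each client takes part in only one poll. For $Y\in\mathcal Y_\eta$, we fix a regular $X$ within distance $\eta$. Every protocol clips its final estimates to $[-1,1]$.

### A. Private Polls

A *poll* has $\nu$ questions whose true answers lie in $[-R,R]$ and depend only on $X$. For each question, a client either abstains or computes a value within $\delta$ of the answer. Each question is answered with probability at least $p'$, and no route abstains on more than $\Delta\ge1$ questions.

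Choose a mesh $h$ with $\delta\le h\le1\le R$. A value $a$ is encoded by the ballot
$$\varphi(a)_g=\max\{0,\,1-|a-g|/(2h)\},\qquad g\in h\mathbb Z\cap[-2R,2R].$$
An abstention is encoded by zero. Clients add noise to their ballots, as specified in Lemma 1. For each question, the server returns the grid point with the largest average.

The *direct protocol* polls all $TN$ entries of $X$.

### B. The Relay Protocol for $s\ge r$

All windows of $X$ have the same row space. Hence $X_{t'}=G_{t',t}X_t$ for a unique $r\times r$ matrix $G_{t',t}$. For any set $J$ of $r$ cells,
$$G_{t',t}=X_{t'}^J(X_t^J)^{-1},\qquad \|G_{t',t}\|\le\kappa:=r/\gamma, \tag{2}$$
where the superscript selects columns and $\kappa\ge1$. Thus clients at different places can compute the same matrix, provided that they do not move during slots $t,\dots,t'+r-1$.

*1) Blocks:* Fix an integer $k\in[K,T]$. Give the step from window $t$ to window $t+1$ a weight equal to the probability of a move within slots $t,\dots,t+r$. The weights sum to at most $rK$. Scan the steps in order, and cut a step whenever it brings the weight accumulated since the last cut above $1/2$. Then also cut every $\lceil T/k\rceil$-th step.

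This divides the windows into at most $2rK+k+1\le4rk$ blocks. Each block has at most $L=T/k$ steps, of total weight at most $1/2$.

*2) Links:* Put $\ell_i=2^{i(i-1)/2}$, so that $\ell_1=1$ and $\ell_{i+1}=2^i\ell_i$. Let $m$ be the largest index with $\ell_m\le L$. For $i\le m$, a *level-$i$ link* is a matrix $G_{t+\ell_i,t}$ whose two windows lie in one block, with $t$ offset from the block's start by a multiple of $\ell_i$.

One poll per level asks for the entries of these links. A client abstains if it moves during a link's slots. Otherwise it evaluates (2) on $r$ of its cells, with $Y$ in place of $X$.

*3) Reconstruction:* An *anchor poll* asks for the first window of every block. Every offset in a block has an expansion $\sum_{i\le m}c_i\ell_i$ with $0\le c_i<2^i$. The server reaches that window from the anchor by multiplying $c_i$ estimated links of each level $i$, starting with the highest level.

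### C. The Skeleton Protocol for $2s\ge N+r$ and $\eta=0$

Put $B=N^{2r}$. Call a nonempty set $I$ of slots *solid* if every partition of $I$ into at most $B$ parts has a part $I_0$ with $\operatorname{rank}X[I_0]=\operatorname{rank}X[I]$.

Sets of rank one are solid. A set that is not solid splits into at most $B$ sets of smaller rank. The slots therefore have a partition into at most $B^{r-1}$ solid sets. Take the first such partition in a fixed ordering, and define the *skeleton*
$$\mathcal U(X)=\{u\in\mathbb R^T:\ u|_I\in\operatorname{col}X[I]\text{ for every part }I\}.$$
It contains every column of $X$ and has dimension $d\le D:=rB^{r-1}$.

Lemma 2 shows that a client's data determine $\mathcal U(X)$ on every route. Clients upload this subspace without noise.

In a basis matrix of $\mathcal U(X)$, choose $d$ rows of largest absolute determinant, breaking ties lexicographically. This is the usual maximal-volume choice, and it does not depend on the basis. By Cramer's rule, every row of $X$ is a combination of the chosen rows of $X$, with coefficients in $[-1,1]$ determined by $\mathcal U(X)$. In the same upload, clients answer a poll on the $dN$ entries of those rows.

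## V. Theoretical Analysis

We state the main result, analyze the protocols, and then prove the lower bounds. Constants in $O$, $\Omega$ and $\asymp$ depend only on $N,r,s,p,\gamma,\alpha$. The letters $c,C$ denote positive absolute constants.

**Theorem 1 (Optimal number of clients).** *There are $\gamma_0,\alpha_0>0$, depending only on $N,r,s$, with the following property. Fix $\gamma\in(0,\gamma_0]$, $\alpha\in(0,\alpha_0]$ and $p>0$. There is $\eta_0>0$ such that, for all $T,K,\pi$ as above and all $\varepsilon\in(0,1]$:*

*(a) If $\eta\le\eta_0$, then $M^*_{\rm LDP}\asymp T/\varepsilon^2$. If also $s<r$, then $M^*\asymp M^*_{\rm pure}\asymp T/\varepsilon^2$.*

*(b) If $r\le s<(N+r)/2$, then*
$$M^*\asymp\frac{\Phi(K)+\eta^2T}{\varepsilon^2}\quad(\eta\le\eta_0),\qquad M^*_{\rm pure}\asymp\frac{\Phi(\min(K^2,T))}{\varepsilon^2}\quad(\eta=0).$$

*(c) If $s\ge(N+r)/2$ and $\eta=0$, then $M^*\asymp M^*_{\rm pure}\asymp1/\varepsilon^2$.*

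*One-upload protocols attain all the upper bounds.*

### A. Privacy and Accuracy of the Protocols

**Lemma 1 (Polls).** *Let $0<\beta\le1/2$. With at most $CW\log(2R/(h\beta))/(p'\varepsilon)^2$ clients, each answer can be estimated within $3h$ with probability at least $1-\beta$. This holds in each of three versions:*

*(i) $W=\Delta+\nu\delta^2/h^2$, with route privacy;*

*(ii) $W=\Delta^2$, with pure route privacy, if $\delta=0$;*

*(iii) $W=\nu$, with noisy ballots that are purely $\varepsilon$-close whatever the client's data.*

*Proof:* A ballot has at most four nonzero coordinates, which lie in $[0,1]$ and sum to at most $2$. Each coordinate is $1/(2h)$-Lipschitz in the value.

Compare two routes on one map. At most $2\Delta$ questions involve an abstention. On all others, the two values differ by at most $2\delta$. The squared Euclidean distance between the concatenated ballots is therefore at most $4\Delta+8\nu\delta^2/h^2$. Gaussian noise of variance $8W/\varepsilon^2$ gives privacy in (i). If $\delta=0$, the $\ell_1$ distance is at most $4\Delta$, so Laplace noise of scale $4\Delta/\varepsilon$ gives privacy in (ii). For (iii), split the clients into $\nu$ equal groups. Each group handles one question, with Laplace noise of scale $4/\varepsilon$.

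The grid point nearest the true answer has expected vote at least $p'/4$. Points farther than $3h$ from the answer have expected vote zero. Consider $u$ voters with noise scale $\sigma\ge1$. By Bernstein's inequality, an average deviates by $p'/8$ or more with probability at most $2\exp(-cup'^2/\sigma^2)$. A union bound over at most $5R/h$ grid points finishes the proof. □

For the direct protocol, use version (iii) with $h=\alpha/12$ and $\beta=\alpha^2/32$. If $\eta\le h$, each entry has root mean squared error at most $\alpha/2$ relative to $X$, so (1) holds. This is a pure LDP protocol with $O(T/\varepsilon^2)$ clients. It gives the upper bounds in (a), and the pure upper bound in (b) when $K^2>T$.

*Proof of the remaining upper bounds in (b):* We use the relay protocol.

*Accuracy of the votes.* Write $Y_t^J=A+E$ and $Y_{t'}^J=GA+E'$, where $A=X_t^J$ and $G=G_{t',t}$. Both $E$ and $E'$ have norm at most $r\eta$. If $r\eta\le\gamma/2$, then
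$$\|Y_{t'}^J(Y_t^J)^{-1}-G\|=\|(E'-GE)(A+E)^{-1}\|\le4\kappa^2\eta=:\delta.$$

*Poll parameters.* A move affects at most $r$ steps, and the links of one level use disjoint steps. Hence level $i$ has $\nu\le r^2T/\ell_i$, $\Delta=r^3$, $R=\kappa$ and $p'=1/2$. Set
$$h=\frac{\alpha}{36\kappa r\sqrt{rN}},\qquad \beta=\frac{\alpha^2}{64rN}.$$
Run level $i$ with mesh $h4^{-i}$ and failure probability $\beta4^{-i}$. Run the anchor poll in version (iii), with parameters $h,\beta$ and $O(k/\varepsilon^2)$ clients.

*Number of clients.* For concentrated privacy, take $k=\max(K,\lceil\eta^2T\rceil)$. If $\eta>0$, then $\ell_m\le\eta^{-2}$, so
$$4^m\le C\ell_m^{1/4}\le C\eta^{-1/2}.$$
The requirements $\delta\le h4^{-m}$ and $\eta\le h$ thus hold when $\eta_0$ is small enough. Version (i) uses a total of
$$O\Big(\varepsilon^{-2}\sum_{i\le m}i\,\big(K+\eta^2T\,16^i/\ell_i\big)\Big)$$
clients. We have $m^2=O(\log(eL))$, $L\le T/K$ and $\sum_i i16^i/\ell_i<\infty$. Including the anchors, the total is $O((\Phi(K)+\eta^2T)/\varepsilon^2)$.

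For pure privacy with $\eta=0$ and $K^2\le T$, take $k=K^2$ and use version (ii). The total is $O(K^2m^2/\varepsilon^2)=O(\Phi(K^2)/\varepsilon^2)$.

*Error of the output.* Let $t_0,t_1,\dots$ be the path from an anchor to a window. Denote its links by $G_1,G_2,\dots$ and their estimates by $\hat G_1,\hat G_2,\dots$. Since $\sum_{i\ge1}2^i4^{-i}=1$, all answers used on this path are accurate except with probability $2rN\beta$. When they are accurate, the errors $E_j=\hat X_{t_j}-X_{t_j}$ satisfy
$$\|E_0\|_F\le3h\sqrt{rN},\qquad \sum_j\|\hat G_j-G_j\|\le3rh.$$
Products of true links telescope, so
$$E_j=G_{t_j,t_0}E_0+\sum_{i=1}^jG_{t_j,t_i}(\hat G_i-G_i)\hat X_{t_{i-1}}.$$
If all earlier errors have Frobenius norm at most $1$, then $\|\hat X_{t_{i-1}}\|_F\le2\sqrt{rN}$. By (2) and induction,
$$\|E_j\|_F\le9\kappa r\sqrt{rN}\,h=\alpha/4.$$
After clipping, each entry has mean squared error at most $\alpha^2/16+8rN\beta\le\alpha^2/4$ relative to $X$. This gives (1), since $\eta\le\alpha/2$. □

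**Lemma 2 (Invariance of the skeleton).** *Let $2s\ge N+r$. If regular matrices $X,X'$ agree on a route, then $\mathcal U(X)=\mathcal U(X')$.*

*Proof:* The matrix $Z=X-X'$ has rank at most $2r$. The columns of $Z$ in a footprint span a space generated by a $2r$-tuple of columns, so at most $B$ such spaces occur. Whether a row of $Z$ vanishes on a footprint depends only on that space. Choosing one footprint per space, we may assume that the route uses at most $B$ distinct footprints.

Let $I$ be solid for $X$, and partition it by footprint. Some part, with footprint $S$, contains a set $I_1$ indexing a row basis of $X[I]$. Write $X[I]=AX[I_1]$.

Row $t$ of $X'[I]-AX'[I_1]$ lies in the row space of $X'$. It vanishes on $S\cap S_t$, which has at least $2s-N\ge r$ cells, so it is zero. Hence $X'[I]=AX'[I_1]$.

The rows of $X[I_1]$ remain independent when restricted to $S$, where they agree with $X'[I_1]$. Both matrices therefore have full row rank, and
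$$\operatorname{col}X[I]=\operatorname{col}A=\operatorname{col}X'[I].$$
A column space determines the rank of every subset of rows, so $I$ is also solid for $X'$. By symmetry, the two matrices have the same solid sets and the same column spaces on them. □

*Proof of the upper bounds in (c):* By Lemma 2, a client obtains $\mathcal U(X)$ from any regular completion of its data. This function of the data is semialgebraic, hence measurable. On a fixed map its value is the same for all routes, so releasing it costs no privacy.

Use Lemma 1(iii) with $DN$ groups, of which any unneeded ones abstain. Take $h=\alpha/(6D)$ and $\beta=\alpha^2/(8DN)$. Except with probability $\alpha^2/8$, every reconstructed entry is within $3Dh=\alpha/2$ of the truth. Thus (1) holds with $O(1/\varepsilon^2)$ clients and pure route privacy. □

### B. Two Tools for Lower Bounds

Call two maps *adjacent* if they agree on some route. Let $P_Y$ be the law of the transcript on the map $Y$.

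**Lemma 3 (Chains).** *Suppose that $u$ adjacencies within $\mathcal Y_\eta$ join $Y$ to $Y'$. For every route $\omega$ and every $\varepsilon$-route-private $Q$, the laws $Q(\omega,Y|_\omega)$ and $Q(\omega,Y'|_\omega)$ are $(u+1)\varepsilon$-close, and purely so if $Q$ is pure. Every interactive route-private protocol satisfies*
$$\mathrm{KL}(P_Y\|P_{Y'})\le(u+1)^2M\varepsilon^2/2.$$

*Proof:* Change $\omega$ to a route witnessing the first adjacency. The map can then be changed without changing the data. Continue along the chain and finally return to $\omega$. This takes $u+1$ changes of route, which proves the first claim.

For the second, condition on all routes and on the public randomness. Apply the first claim to each message and sum by the chain rule. Convexity of KL removes the conditioning. □

Products of sign vectors below are taken coordinatewise. Given $1\le k\le n$, put $H=\lfloor\log_2(n/k)\rfloor$. Split the first $k2^H$ coordinates into consecutive intervals $I_1,\dots,I_k$ of length $2^H$. Independently and uniformly, draw $x\in\{\pm1\}^n$, $w\in\{\pm1\}^k$ and $\tau_b\in I_b$ for each $b$. Define
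$$z_i=z_i(w)=\prod_{b:\,\tau_b\le i}w_b. \tag{3}$$
The vector $z$ has at most $k$ sign changes.

**Lemma 4 (Cost of hiding steps).** *Let $(P_x)$ be laws indexed by $\{\pm1\}^n$. Suppose that an estimator $\hat x$ makes at most $n/16$ sign errors in expectation under every $P_x$. Then*
$$\Gamma:=\mathbb E\,\mathrm{KL}(P_{xz}\|P_x)\ge\frac{k(H+1)}{512}\ge\frac{k\log(en/k)}{1024}.$$

*Proof:* Consider two joint laws of $(x,\tau,w)$ and the observation. In experiment 0 the observation comes from $P_x$, and in experiment 1 from $P_{xz}$. The substitution $x\mapsto xz$ shows that their divergence is $\Gamma$ in both directions.

Put $f=\hat xx$, and let $e$ be the product of $\hat x$ and the true input. Then $f=e$ in experiment 0 and $f=ez$ in experiment 1. In both, $e$ is independent of $(\tau,w)$, because the true input is uniform given $(\tau,w)$. Since $k2^H>n/2$, the expected fraction of entries $-1$ of $e$ on $\bigcup_bI_b$ is at most $1/8$.

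We apply the variational inequality $\mathrm{KL}(P\|P')\ge\mathbb E_PF-\log\mathbb E_{P'}\exp(F)$ to two tests.

*A local test.* Let $F=\frac12\sum_bf_{\tau_b-1}f_{\tau_b}$, with $f_0=1$. In experiment 0, the error bound gives $\mathbb E_0F\ge\frac k2(1-\frac48)=k/4$. In experiment 1, the $b$-th product carries the factor $w_b$, so the products are independent fair signs. Hence $\log\mathbb E_1\exp(F)\le k/8$, and
$$\Gamma\ge k/8. \tag{4}$$

*A multiscale test.* For an interval $J$ of even length, let $d_J(f)$ be half the difference between the means of $f$ on its two halves. Let $\Lambda_b=\sum_Jd_J(f)^2$, where $J$ ranges over the $H$ dyadic subintervals of $I_b$ that contain $\tau_b$ and have length at least $2$.

In experiment 0, condition on $f$ and reveal $\tau_b$ one binary digit at a time. The mean $\mu_j$ of $f$ on the current interval changes by $\pm d_j$. The sign is fair, and $d_j\in[-1,1]$ is known beforehand. Therefore
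$$\mathbb E[\cos\mu_{j+1}\mid\text{past}]=\cos\mu_j\cos d_j\le\cos\mu_j\exp(-d_j^2/2).$$
Thus $\cos\mu_j\exp(\sum_{i<j}d_i^2/2)$ is a supermartingale. Since $\mu_H=\pm1$, we get
$$\mathbb E_0[\exp(\Lambda_b/2)\mid f]\le1/\cos1<2.$$
The $\tau_b$ are independent, so $\mathbb E_0\exp(\sum_b\Lambda_b/2)\le2^k$.

In experiment 1, condition on $w_b=-1$ and fix a dyadic length $\ell\ge2$. The offset $j$ of $\tau_b$ in its interval $J$ is uniform on $\{0,\dots,\ell-1\}$. We have $|d_J(z)|=2\min(j,\ell-j)/\ell$, whose mean is $1/2$. Also, $|d_J(ez)-d_J(z)|$ is at most twice the fraction of errors in $J$.

Averaged over $b$, the conditional mean of $|d_J(f)|$ is therefore at least $1/4$. By Jensen's inequality, that of its square is at least $1/16$. Since $\Pr(w_b=-1)=1/2$, we obtain $\mathbb E_1\sum_b\Lambda_b\ge kH/32$. The test $\sum_b\Lambda_b/2$ then gives
$$\Gamma\ge kH/64-k\log2. \tag{5}$$
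Adding $7/8$ of (4) to $1/8$ of (5) proves the first inequality of the lemma. The second follows from $H+1\ge\max\{1,\log(n/k)\}$. □

### C. Lower Bounds for Interactive Protocols

*1) The hard maps:* If $2s<N+r$, choose footprints $S,S'$ with $|S\cap S'|<r$. When $s<r$, take $S=S'$.

Let $v_2,\dots,v_r\in\mathbb R^N$ be Vandermonde rows, so that all their maximal minors are nonzero. Choose $v_1$ vanishing on $S\cap S'$, and obtain $\tilde v_1$ by negating its entries on $S'$. Then $\tilde v_1=v_1$ on $S$ and $\tilde v_1=-v_1$ on $S'$.

Let $V$ have rows $v_1,\dots,v_r$, and let $\tilde V$ be the same matrix with $\tilde v_1$ in place of $v_1$. Each $r\times r$ minor of either matrix is a nonzero linear form in the free entries of $v_1$, because it uses a column outside $S\cap S'$. A generic $v_1$ makes all these minors nonzero. If $2s\ge N+r$, take any $V=\tilde V$ whose maximal minors are nonzero.

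Scale the entries into $[-1,1]$. Let $2\gamma_0$ be the smallest singular value among the $r\times r$ submatrices of $V$ and $\tilde V$. Put $\alpha_0=\gamma_0/(8\sqrt{rN})$ and $n=\lceil T/r\rceil$.

For $a\in\mathbb R^n$, let $X(a)$ consist of the first $T$ rows of the list
$$a_1v_1,v_2,\dots,v_r,\quad a_2v_1,v_2,\dots,v_r,\quad\dots$$
Define $\tilde X(a)$ in the same way from $\tilde v_1$. Both matrices are regular whenever all $|a_i|\in[1/2,1]$.

We use the families $X(x)$ and $X((3+x)/4)$, indexed by $x\in\{\pm1\}^n$. In either family, decode $x_i$ by comparing the corresponding row of $\hat Y$ with its two possible values. These are at least $\|v_1\|/2\ge\gamma_0$ apart. By (1), the expected number of errors is at most $4\alpha^2TN/\gamma_0^2\le n/16$. Lemma 4 therefore applies to both families.

*2) Part (a):* Under LDP, the chain rule bounds the divergence between any two transcript laws by $M\varepsilon^2/2$. Under route privacy with $s<r$, all maps $X(x)$ agree on the motionless route at $S$, so Lemma 3 gives the bound $2M\varepsilon^2$. In both cases, Lemma 4 with $k=n$ yields $M=\Omega(T/\varepsilon^2)$.

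*3) The term $\Phi(K)$ in (b):* Let $z$ have at most $K$ sign changes. We have the chain of adjacencies
$$X(x)\sim\tilde X(x)\sim X(xz). \tag{6}$$
The first pair agrees on the motionless route at $S$. The second agrees on the route that spends the $i$-th group of $r$ slots at $S$ if $z_i=1$, and at $S'$ if $z_i=-1$.

Lemmas 3 and 4, with $k=\min(K,n)$, give
$$9M\varepsilon^2/2\ge k\log(en/k)/1024=\Omega(\Phi(K)).$$

*4) The term $\eta^2T$ in (b):* Let $0<\eta\le1$. The segment between two maps of the family $X((3+x)/4)$ consists of regular maps. Divide it into at most $1/\eta$ pieces of entrywise length at most $\eta$. Traverse each piece by replacing one column at a time.

All intermediate maps lie in $\mathcal Y_\eta$. Consecutive ones agree on a motionless route that avoids the replaced column. Thus any two maps of the family are joined by at most $N/\eta$ adjacencies. Lemmas 3 and 4 with $k=n$ give $M=\Omega(\eta^2T/\varepsilon^2)$.

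*5) Part (c):* Negate one column of $X(1,\dots,1)$. The resulting map is regular and adjacent to the original. Their squared distance is at least $16\gamma_0^2\lfloor T/r\rfloor\ge8\gamma_0^2T/r$.

By (1) and Markov's inequality, choosing the map nearer to $\hat Y$ fails with probability at most $1/128$ under either map. Pinsker's inequality then gives a divergence of at least $1$. By Lemma 3,
$$M\ge1/(2\varepsilon^2). \tag{7}$$
This argument works for every $s<N$. □

Pure route privacy implies route privacy, so all these route-private lower bounds also hold for $M^*_{\rm pure}$.

### D. Lower Bound for Pure Privacy

It remains to prove the pure lower bound in (b). The idea is that a purely private upload that hides any $K$ steps also hides $K^2$ random steps.

Take the family $X(x)$ and $k=\min(K^2,n)$ in (3). Fix $x$, $\tau$, the public randomness and one client's route. Let $Q_w$ be the law of that client's upload on $X(xz(w))$.

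If $w,w'$ differ in at most $K$ coordinates, then $z(w)z(w')$ has at most $K$ sign changes. By (6) and Lemma 3, $Q_w$ and $Q_{w'}$ are purely $3\varepsilon$-close.

Put $\bar Q=\mathbb E_wQ_w$. For an outcome $o$, let $g(w)=\log\frac{dQ_w}{d\bar Q}(o)$. For $\bar Q$-almost every $o$ and every integer $j\ge0$,
$$|g(w)-g(w')|\le3\varepsilon j\quad\text{whenever }\operatorname{dist}(w,w')\le jK,$$
where $\operatorname{dist}$ is Hamming distance.

We use concentration on the cube [21]: if $A\subseteq\{\pm1\}^k$ has measure at least $1/2$, then $\Pr(\operatorname{dist}(w,A)\ge u)\le2e^{-u^2/k}$. Let $\mu$ be a median of $g$, and put $\psi=g-\mu$. Apply the inequality to $\{g\le\mu\}$ and $\{g\ge\mu\}$. Since $k\le K^2$,
$$\Pr_w(|\psi|>3\varepsilon j)\le4e^{-j^2}.$$
For $\varepsilon\le1$, summing over $j$ gives $\mathbb E_we^{|\psi|}\le C$ and $\mathbb E_w\psi^2e^{|\psi|}\le C\varepsilon^2$. Also $e^\mu\le2$, because $\mathbb E_we^g=1$.

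Let $w'$ be an independent copy of $w$, and let primes denote values at $w'$. With $o\sim\bar Q$,
$$\begin{aligned}\mathbb E_{w,w'}\mathrm{KL}(Q_w\|Q_{w'})&=\tfrac12\,\mathbb E_{o,w,w'}\big[(e^g-e^{g'})(g-g')\big]\\&\le\mathbb E_{o,w,w'}\big[(\psi-\psi')^2e^{|\psi|+|\psi'|}\big]\le C\varepsilon^2.\end{aligned}$$

In a one-upload protocol, the messages are independent given the map, the routes and the public randomness. Additivity and convexity of KL give
$$\mathbb E\,\mathrm{KL}(P_{xz(w)}\|P_{xz(w')})\le CM\varepsilon^2.$$
Since $x$ is uniform and $z(w)z(w')=z(ww')$, the left side equals $\Gamma$. Lemma 4 yields $M=\Omega(\Phi(\min(K^2,T))/\varepsilon^2)$. This completes the proof of Theorem 1. □

## VI. Discussion

### A. Consequences for Federated Completion

The federated experiments of [1] use random masks with sampling rates of at most one half. The analogue in our model is $s\le N/2$ and $K=T$. There, Theorem 1 shows that hiding only the route has the same order of cost as LDP, for every fixed rank. Below the second threshold, any saving in order must come from limited mobility.

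Uploading deterministic factors cannot provide route privacy together with (1). Two point masses are $\varepsilon$-close only if they coincide. A deterministic route-private randomizer is therefore private for every $\varepsilon>0$, and (7) then rules out any finite number of clients.

The type of noise also matters. In the middle regime with $K=\lceil\sqrt T\rceil$ and $\eta=0$, the relay protocol with Gaussian link polls uses $O(\sqrt T\log(eT)/\varepsilon^2)$ clients. Every purely private one-upload protocol needs $\Omega(T/\varepsilon^2)$.

### B. Scope and Open Cases

The results are theoretical, and we report no experiments. The bounds are tight in $T,K,\varepsilon$ and, where stated, $\eta$. Their constants are large, and we have not optimized the dependence on $N,r,s,p,\gamma,\alpha$. Regularity is a real restriction for $r\ge2$, since slowly varying maps have small $\gamma$. We do not claim that the skeleton can be computed efficiently.

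We have not determined the cost of interactive pure privacy in the middle regime. For $\eta>0$, the pure cost in that regime and both costs in the third regime also remain open.

## VII. Conclusion

We formalized the requirement that uploads may reveal the map but must hide the routes. For regular low-rank maps on a fixed set of cells, at a fixed small error, the optimal number of clients changes at $s=r$ and at $s=(N+r)/2$. Under concentrated privacy, it is proportional to the horizon below the first threshold. Between the thresholds it is proportional to $K\log(eT/K)$, and from the second threshold on it is independent of the horizon. One upload per client attains each of these rates.
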